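# An inverse-logarithmic lower bound on the linear probe error of min–max latent reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial perturbation based latent reconstruction (APLR) trains an encoder against perturbations chosen to maximize its loss. Its linear probe guarantee, of order $\alpha/\gamma$ for label error $\alpha$ and spectral gap $\gamma$, is derived for a fixed distribution of perturbations. We study what remains of this guarantee when the perturbation responds to the encoder. Our setting is the population min–max objective with binary labels, one whitened but otherwise unrestricted encoder, and an adversary that keeps the worst of $D$ jointly distributed perturbations. For $D=2$, every width $k\ge2$ and a constant spectral gap, we construct instances on which every global minimizer has squared probe error $\Omega(1/\log(1/\alpha))$. The same bound holds for classification error up to a factor $(\log\log(1/\alpha))^2$. Averaging over the same two perturbations gives error $O(\alpha)$. We also prove a matching upper bound $O(1/\log(1/\alpha))$ for fixed $D$, $k$ and $\gamma$, and show that mixing the averaged loss into the objective restores the linear rate.

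## 1 Introduction

Self-supervised learning (SSL) usually relies on augmentations designed for one type of data. Learned adversarial perturbations offer a domain-agnostic alternative [1, 2]. In APLR, Chen, Tian and Lee [1] train a generator to maximize the latent distance between a sample and its perturbation, while the encoder reduces that distance under a whitening constraint. They relate the encoder's problem to Hirschfeld–Gebelein–Rényi (HGR) maximal correlation and bound the population linear probe error by $\widetilde O(\alpha/(1-\lambda_{k+1}))$. Here $\alpha$ measures how often perturbation changes the label, and $\lambda_{k+1}$ is the $(k+1)$-th maximal correlation.

This argument, like other spectral analyses of SSL [3–6], fixes the joint law of the two views before the encoder is chosen. In adversarial training that law depends on the encoder. One might expect the dependence to cost little. The maximum of two losses is within a factor of two of their average, and minimizers of the average obey the spectral bound.

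We show that even a choice between two perturbations changes the worst-case rate from linear to inverse-logarithmic in $\alpha$. Table 1 summarizes the results. The lower bound applies to every global minimizer over all whitened encoders, and the spectral gap in it is an absolute constant. It therefore rules out every bound of the form $C(k,\gamma)\,\alpha^{c}$ with $c>0$ for the min–max objective.

Table 1: Worst-case probe error of global minimizers as $\alpha\to0$, for binary labels, fixed $D,k\ge2$, and a fixed, sufficiently small gap $\gamma$.

| Loss over the $D$ perturbations | Squared error | Classification error |
|---|---|---|
| Average (cf. [1, 3]) | $O(\alpha)$ | $O(\alpha)$ |
| Maximum (Theorems 3.3, 3.4) | $\Theta(1/\log\frac1\alpha)$ | $(\log\frac1\alpha)^{-1+o(1)}$ |
| Fixed mixture of both (Proposition 3.5) | $O(\alpha)$ | $O(\alpha)$ |

## 2 Min–max latent reconstruction

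**Latent reconstruction** Let $x$ be a clean sample with label $y\in\{\pm1\}$. An encoder is a measurable map $\psi$ into $\mathbb R^k$. It is *whitened* if $\mathbb E\psi(x)=0$ and $\mathbb E\psi(x)\psi(x)^\top=I_k$. The target encoder of APLR is a moving average of $\psi$, so the two agree at a stationary point, and we use a single encoder. APLR also whitens the perturbed branch. We whiten only on clean data, so that the feasible set does not depend on the adversary's move.

**Adversarial perturbation** A generator proposes perturbed samples $x_1,\dots,x_D$, and $(x,x_1,\dots,x_D)$ may have any joint law. The adversary keeps the proposal farthest from $x$ in latent space. For comparison, let $x'$ be a uniformly random proposal. The two losses are

$$
\mathcal L_{\rm adv}(\psi)=\mathbb E\max_{i\le D}|\psi(x_i)-\psi(x)|^2,\qquad
\mathcal L_{\rm avg}(\psi)=\mathbb E|\psi(x')-\psi(x)|^2 .
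$$

The case $D=1$ is a fixed random perturbation.

**Adversarial training** A *minimizer* always means a global minimizer among whitened encoders of width $k$. Thus realizability [1, Assumption 3.1] holds automatically. We study the solutions of the min–max problem and make no claim about the dynamics of alternating gradient steps.

## 3 Theoretical Analysis

We evaluate an encoder by its best affine probe:

$$
\mathrm{Err}(\psi)=\inf_{w,b}\Pr[\operatorname{sign}(w^\top\psi(x)+b)\ne y],\qquad
\mathrm{Res}(\psi)=\min_{w,b}\mathbb E(y-w^\top\psi(x)-b)^2 .
$$

We have $\mathrm{Err}\le\mathrm{Res}\le1$. The proof in [1] proceeds by bounding such a least-squares residual. We use two assumptions.

**Assumption 3.1** (Label preservation). *Some classifier $f$ with values in $\{\pm1\}$ satisfies $f(x)=f(x_1)=\dots=f(x_D)=y$ with probability at least $1-\alpha$.*

**Assumption 3.2** (Spectral gap). *The $(k+1)$-th HGR maximal correlation of $(x,x')$, defined in Appendix A, satisfies $1-\lambda_{k+1}\ge\gamma>0$.*

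Our main theorem is the following lower bound.

**Theorem 3.3.** *There are absolute constants $c,\gamma_0,\alpha_0>0$ such that the following holds for all $k\ge2$ and $0<\alpha<\alpha_0$. For each of the two bounds below there is a finite instance with $D=2$, satisfying Assumptions 3.1 and 3.2 with $\gamma=\gamma_0$, on which every minimizer $\psi$ of $\mathcal L_{\rm adv}$ obeys that bound:*

$$
\text{(i)}\quad\mathrm{Res}(\psi)\ge\frac{c}{\log(1/\alpha)},\qquad\qquad
\text{(ii)}\quad\mathrm{Err}(\psi)\ge\frac{c}{\log(1/\alpha)\,(\log\log(1/\alpha))^2}.
$$

The instance is defined in Section 4 and analyzed in Appendix C. The next theorem shows that the dependence on $\alpha$ in (i) is optimal.

**Theorem 3.4.** *Suppose Assumptions 3.1 and 3.2 hold, $k\ge2$ and $0<k^2\alpha<\gamma$. Every whitened $\psi$ whose loss $\mathcal L_{\rm adv}$ is within $\alpha$ of the infimum satisfies, for an absolute constant $C$,*

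$$
\mathrm{Res}(\psi)\le\frac{CD^3}{\log\big(\gamma/(k^2\alpha)\big)}.
$$

The slow rate arises because a maximum ignores changes along the perturbation that loses the comparison. Charging for those changes removes the problem.

**Proposition 3.5.** *Suppose Assumptions 3.1 and 3.2 hold, $k\ge2$ and $0<\sigma\le1$. Every whitened $\psi$ whose loss $(1-\sigma)\mathcal L_{\rm adv}+\sigma\mathcal L_{\rm avg}$ is within $\alpha$ of the infimum satisfies $\mathrm{Res}(\psi)\le128D\alpha/(\sigma^2\gamma)$.*

Both upper bounds are proved in Appendix D. The lower bound also transfers to the $\ell_p$ constraint of APLR, as shown in Appendix E. In this version the gap is no longer constant, and the bound is in terms of $\alpha/\gamma$.

**Corollary 3.6.** *Let $p\in[1,\infty]$, $\epsilon>0$ and $k=2$, and let $\kappa>0$ be sufficiently small. There are numbers $\alpha,\gamma$ with $\alpha/\gamma\le\kappa$ and a finitely supported labeled distribution in some $\mathbb R^d$ with these properties:*

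- *Some classifier has $\ell_p$-robust error at most $\alpha$ at radius $\epsilon$.*
- *Some random perturbation of norm at most $\epsilon$ satisfies Assumption 3.2.*
- *Every minimizer of $\mathbb E\sup_{\|\delta\|_p\le\epsilon}|\psi(x+\delta)-\psi(x)|^2$ has $\mathrm{Err}(\psi)\ge c/\big(\log\frac1\kappa\,(\log\log\frac1\kappa)^2\big)$.*

## 4 The hard instance

We first describe the idea. The adversary compares a perturbation that changes a nuisance feature with another that changes it slightly less. The label feature can then vary along the second perturbation at no cost. The encoder could instead use this slack to make the nuisance feature cheaper. Comparisons at $M$ dyadic scales limit that gain to $O(4^{-M})$, while leaving room for a squared error of order $1/M$ in the label feature. Label-changing perturbations of probability about $2^{-M}$ then decide how the slack is used.

Let $M$ be a large power of $4$ and let $N=2^M$. Let $J\ge1$ be an integer with $4^J\le M^2$, and put $m=4^{-J}/(15J)$. The absolute constants $n\ge3$ and $\vartheta\in(0,\frac12]$ are fixed in Lemma C.3. We define a finite set of points and a cost for vector-valued functions $F$ on it.

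**Segments** For $0\le l\le M$, put $\eta_l=4^{-l}/(3M)$ and $t_l=\frac13+\eta_l$. Let $q_0=\frac12$ and $q_l=\frac1{2M}$ for $l\ge1$. Let $\chi_0$ be the law of a uniform element of $\{\frac13,\frac23,t_l,1-t_l\}$ with $l\sim q$. With $T(t)=2t\bmod1$, define

$$
\chi=\tfrac13\sum_{r\ge0}(\tfrac23)^r\,T^r_*\chi_0 .
$$

For $r\ge1$, the map $T^2$ sends $\frac13+\frac13 4^{-r}$ to $\frac13+\frac13 4^{1-r}$. Hence $\chi$ has finite support in $[\frac16,\frac56]\setminus\{\frac12\}$. It is symmetric under $t\mapsto1-t$, and $\chi_0\le3\chi$ and $T_*\chi\le\frac32\chi$.

A *segment* consists of the endpoints $0,1$ and the *marks* $t\in\operatorname{supp}\chi$. For a mark $t<\frac12$, let

$$
S_t(F)=\frac2t\max\big\{|F(t)-F(0)|^2,|F(t)-F(2t)|^2\big\}+\frac{|F(2t)-F(1)|^2}{1-2t}.
$$

Define $S_t$ for $t>\frac12$ by reflecting the segment.

**Columns** A *column* consists of $N$ segments indexed by $j\in\mathbb Z_N$, carrying functions $F_j$. Draw $j$ uniformly, $l\sim q$, and $j'-j$ uniformly from $\{1,\dots,N2^{-l}\}$. Draw $a\in\{\frac13,\frac23\}$ and $z\in\{t_l,1-t_l\}$ uniformly, and $t\sim\chi$. Put

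$$
\begin{aligned}
U={}&3|F_j(0)-F_j(\tfrac13)|^2+3|F_j(\tfrac23)-F_j(1)|^2\\
&+3\max\big\{|F_j(a)-F_j(1-a)|^2,\ |F_j(a)-F_{j'}(z)|^2\big\}.
\end{aligned}
$$

The cost of the column is $K(F)=\frac12\mathbb E S_t(F_j)+\frac12\mathbb EU$.

**Rods** Join $n$ columns end to end. This gives $N$ *rods*, each with *knots* $0,\dots,n$ and marks between them. Write $F(j,i)$ for the value at knot $i$ of rod $j$, and $\mathcal K(F)$ for the sum of the $n$ column costs.

Let $\pi^0$ give mass $1/n$ to each interior knot and $1/(2n)$ to each end. Let $\pi^1$ choose a uniform segment and a mark from $\chi$. Put $\pi=(1-\vartheta)\pi^0+\vartheta\pi^1$ and

$$
\theta_i=\cos\frac{\pi i}{n},\qquad \Lambda_0=2n(1-\theta_1),\qquad
\frac1\Lambda=\frac1{\Lambda_0}-\frac\vartheta n\,\mathbb E_\chi[t(1-t)].
$$

Then $\Lambda_0\le\Lambda\le20/n$, $\mathbb E_{\pi^0}\theta=0$ and $\mathbb E_{\pi^0}\theta^2=\frac12$.

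**One class** Add *backbone* points $o_r^\pm$ for $0\le r\le J$, and call $o_J^\pm$ the *tips*. Let $\Phi_r=\Lambda\sum_{l=r}^J2^{-l}$ and $I=\{0,\dots,N/4-1\}$. Define

$$
\mathcal B(F)=\frac{\Phi_0}2|F(o_0^+)-F(o_0^-)|^2+\sum_\pm\sum_{r=1}^J2^{1-r}\Phi_r|F(o_r^\pm)-F(o_{r-1}^\pm)|^2,
$$

$$
\mathcal A(F)=6\Lambda m\ \mathbb E_{j\in I,\,i\sim\pi^0}\sum_\pm(1\pm\theta_i)|F(j,i)-F(o_J^\pm)|^2 .
$$

The class cost is $\mathcal C=\mathcal B+\mathcal A+m\mathcal K$. The measure $\nu$ gives mass $4^{-r}$ to $o_r^\pm$, an additional $3m$ to each tip, and $(m/N)\pi$ to each rod. Its total mass $|\nu|$ lies in $[2,3]$.

**Two classes** Take two copies, labeled $y=\pm1$, and let $\mu$ be their normalized measure. With $x,\tilde x$ independent samples from $\mu$, put

$$
\overline{\mathcal C}(F)=\frac{\mathcal C(F_+)+\mathcal C(F_-)}{2|\nu|},\qquad
\mathcal P(F)=\mathbb E_{j,\,i\sim\pi^0}|F_+(j,i)-F_-(j+\tfrac N2,i)|^2,
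$$

$$
\mathcal T(F)=\overline{\mathcal C}(F)+\frac1N\mathcal P(F)+\frac1N\mathbb E|F(x)-F(\tilde x)|^2. \tag{1}
$$

The last term is constant on whitened encoders.

**Perturbations** The cost $\mathcal T$ is a finite sum of terms $w\max_{i=1,2}|F(u)-F(v_i)|^2$, where possibly $v_1=v_2$. For each term, give probability $\omega w$ to $(x,x_1,x_2)=(u,v_1,v_2)$. Assign the remaining mass of each point $u$ to $(u,u,u)$. Appendix C.2 shows that a small absolute constant $\omega$ makes this possible. Then $x\sim\mu$ and $\mathcal L_{\rm adv}=\omega\mathcal T$.

## 5 Conclusions

For a fixed number $D\ge2$ of perturbations, a fixed width $k\ge2$ and a small constant spectral gap, the worst-case squared probe error of min–max latent reconstruction is $\Theta(1/\log(1/\alpha))$. Any fixed positive weight on the averaged loss restores the rate $O(\alpha)$. We have not determined the sharp dependence on $D$, or whether the $(\log\log)^2$ factor for classification is necessary. Our lower bound uses dependent proposals, and conditionally independent proposals remain open.

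## A Background

Orthogonality and normalization of functions refer to the law of $x$. The $i$-th HGR maximal correlation is

$$
\lambda_i=\sup_V\ \min_{g\in V,\ \|g\|_2=1}\big\|\mathbb E[g(x)\mid x']\big\|_2,
$$

where $V$ ranges over $i$-dimensional spaces of centered functions. For centered unit $g$,

$$
\mathcal L_{\rm avg}(g)\ge\mathbb E\operatorname{Var}(g(x)\mid x')=1-\big\|\mathbb E[g(x)\mid x']\big\|_2^2 .
$$

Under Assumption 3.2, every $(k+1)$-dimensional space of centered functions therefore contains a unit $g$ with $\mathcal L_{\rm avg}(g)\ge\gamma$.

Both losses are squares of seminorms and are invariant under rotations of the output. They do not increase when a coordinate is deleted. Under concatenation of encoders, $\mathcal L_{\rm avg}$ is additive and $\mathcal L_{\rm adv}$ is subadditive. Also $\mathcal L_{\rm avg}\le\mathcal L_{\rm adv}\le D\mathcal L_{\rm avg}$. Their infima are finite, since an encoder can be truncated and whitened again. Below, $c$ and $C$ denote positive absolute constants that may change between lines.

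## B Related methods

**Spectral guarantees** of order $\alpha/\gamma$ are due to HaoChen et al. [3] and are related to the structure theorem for spectral clustering [7]. APLR [1] states one through HGR correlation. Other work describes the optimal features and the tasks they retain [4–6]. These results concern a fixed law of views, as does the case $\sigma=1$ of Proposition 3.5, which we do not claim as new.

**Worst-case augmentation** with finitely many proposals appears in MaxUp [8] and, for SSL, in ArCL [9]. ArCL bounds differences in risk between augmentation domains by the value of a worst-case alignment loss. Our bounds instead concern the probe error of minimizers as $\alpha\to0$, where the optimal loss need not be small. We know of no earlier lower or upper bound of inverse-logarithmic order in this setting.

**Failures of SSL objectives** have been traced to nearly disjoint augmentations [10], limited width and simplicity bias [11], and Gaussian regularization [12]. In our instances, the same data, width and constraint succeed when the maximum is replaced by an average.

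**Techniques** For scalar encoders, the min–max problem is a form of the constant $\lambda_\infty$ of Bobkov, Houdré and Tetali [13]. Lemma C.4 is a Poincaré inequality of this type. Its backbone identity is an instance of the classical ground state representation, for which see [14].

## C Proof of the main theorem

### C.1 A nearly sharp inequality for scalar functions

Let $g$ be real-valued. On a segment, let $\bar g$ be the affine interpolation of its endpoint values. Put $e=g-\bar g$ and $d=|g(1)-g(0)|$.

**Lemma C.1.** $\mathbb E_\chi(d|e|+e^2)\le C\,(\mathbb E_\chi S_t(g)-d^2)$.

*Proof.* Put $\xi(t)=e(t)-e(Tt)/2$. By symmetry consider $t<\frac12$, and write $d_1=|g(2t)-g(0)|\ge2td-|e(2t)|$. The maximum in $S_t$ equals $(d_1/2+|\xi|)^2$. Hence

$$
\begin{aligned}
S_t-d^2&=\frac{e(2t)^2}{2t(1-2t)}+\frac2t(d_1|\xi|+\xi^2)\\
&\ge4d|\xi|+\frac2t\Big(\xi^2-|\xi\,e(2t)|+\tfrac38e(2t)^2\Big)\ \ge\ d|\xi|+\xi^2 .
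\end{aligned}
$$

We used $t\ge\frac16$ and the fact that the bracket is at least $\xi^2/3$. Since $e=\xi+\frac12e\circ T$ and $T_*\chi\le\frac32\chi$, we have $\|e\|_{L^1(\chi)}\le4\|\xi\|_{L^1(\chi)}$ and $\|e\|_{L^2(\chi)}\le3\|\xi\|_{L^2(\chi)}$. ∎

For a column, let $c_j=(g_j(0)+g_j(1))/2$, $Q=\mathbb E_jd_j^2$ and $X=K(g)-Q$.

**Lemma C.2.** *We have $X\ge0$ and, with constants independent of $n$ and $\vartheta$:*

*(a) $\mathbb E_{j,\chi}(d_j|e_j|+e_j^2)\le CX$;*

*(b) $Q\le C(\mathbb E_{j\in I}d_j^2+X)$;*

*(c) $\operatorname{Var}_jc_j\le C(X+N^{-2}K(g))$.*

*Proof.* Given $(j,j',l)$, let

$$
\Gamma=\max_{a,z}\Big(|g_j(a)-g_{j'}(z)|^2-|g_j(\tfrac13)-g_j(\tfrac23)|^2\Big)_+ .
$$

Cauchy–Schwarz gives $\mathbb E_{a,z}U\ge d_j^2+\frac34\Gamma$. Together with Lemma C.1, this proves $X\ge0$, part (a), and $\mathbb E\Gamma\le CX$.

Let $\bar e=|e_j(\frac13)|+|e_j(\frac23)|+|e_{j'}(t_l)|+|e_{j'}(1-t_l)|$. Since $\chi_0\le3\chi$,

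$$
\mathbb E\big[\Gamma+\bar e^2+\min(d_j,d_{j'})\,\bar e\ \big|\ l\big]\le CX/q_l. \tag{2}
$$

The largest value of $|\bar g_j(a)-\bar g_{j'}(z)|$ is $|c_j-c_{j'}|+d_j/6+(\frac16-\eta_l)d_{j'}$. Also $|g_j(\frac13)-g_j(\frac23)|\le d_j/3+\bar e$. Therefore

$$
|c_j-c_{j'}|+\frac{d_{j'}-d_j}6\le\eta_ld_{j'}+r,\qquad r:=\sqrt{d_j^2/9+\Gamma}-\frac{d_j}3+2\bar e. \tag{3}
$$

By (2), $\mathbb E[r^2\mid l]\le CX/q_l$.

*The coarsest scale.* For $l=0$, the indices $j,j'$ are independent. Put $\delta=|c_j-c_{j'}|+|d_j-d_{j'}|/6$. Applying (3) in both orders gives $\delta\le\eta_0(d_j+6\delta)+r_{jj'}+r_{j'j}$. Absorb $6\eta_0\delta$ and fix one index by averaging. We obtain a segment with parameters $c_*,d_*$ and numbers $r_j^*\ge0$ such that

$$
|c_j-c_*|+\tfrac16|d_j-d_*|\le d_*/M+r_j^*,\qquad\mathbb E_j(r_j^*)^2\le CX. \tag{4}
$$

In particular $|d_j-d_*|\le d_*/4+6r_j^*$. This proves (b) and $d_*^2\le CK(g)$.

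If $X\ge d_*^2/M^2$, then (4) proves (c). Otherwise rescale $g$ so that $d_*=1$. Then $M^2X<1$, $\mathbb Ed_j\le C$ and $\Pr(d_j<\frac12)\le CX$.

*A finer scale.* Choose $l\in\{1,\dots,M\}$ such that $4^{-l}$ is within a factor $4$ of $\max(M^2X,N^{-2})$. When $\min(d_j,d_{j'})\ge\frac12$, we have $r\le3\Gamma+4\min(d_j,d_{j'})\bar e$. Otherwise we use $r\le1+r^2$. Thus $\mathbb E[r\mid l]\le CMX$. Since $\mathbb E[d_{j'}-d_j\mid l]=0$, averaging (3) yields

$$
\Omega:=\mathbb E\big[|c_j-c_{j'}|\ \big|\ l\big]\le C\,4^{-l}/M .
$$

Let $\tilde c_j$ be $c_j-c_*$ clipped to $[-1/M,1/M]$. By (4), clipping changes it by at most $r_j^*$. Put $L=N2^{-l}$ and $\hat c_j=L^{-1}\sum_{t=1}^L\tilde c_{j+t}$. Then $\mathbb E|\tilde c-\hat c|\le\Omega$, so $\mathbb E(\tilde c-\hat c)^2\le2\Omega/M$.

The triangle inequality through $j+t$, averaged over $1\le t\le L$, gives $\mathbb E|\tilde c_{j+L}-\tilde c_j|\le2\Omega$. As $\hat c_j-\hat c_{j-1}=(\tilde c_{j+L}-\tilde c_j)/L$, the oscillation of $\hat c$ is at most $2^{l+1}\Omega$. Consequently

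$$
\operatorname{Var}c\le C\big(X+\Omega/M+4^l\Omega^2\big)\le C\big(X+4^{-l}/M^2\big)\le C(X+N^{-2}).
$$

Since $1=d_*^2\le CK(g)$, this proves (c). ∎

From now on, $Q$ and $X$ denote sums over the $n$ columns, so $\mathcal K(g)=Q+X$. Let $\varphi_j=\mathbb E_{i\sim\pi^0}g(j,i)$. For $b\in\mathbb R$, put $\Psi=\mathbb E_j(\varphi_j-b)^2$.

**Lemma C.3.** *There are absolute constants $n,\vartheta$ such that, for all $g$ and $b$,*

$$
39\Lambda\operatorname{Var}_j\varphi_j\le\tfrac13\big(X+N^{-2}\mathcal K(g)\big), \tag{5}
$$

$$
\Lambda\,\mathbb E_{j,\pi}(g-b)^2\le Q+2\Lambda\Psi+\tfrac13X. \tag{6}
$$

*Proof.* The mean $\varphi_j$ is the average of the $n$ segment midpoints $c_j$ on rod $j$. Lemma C.2(c) gives $\operatorname{Var}\varphi\le(C/n)(X+N^{-2}\mathcal K)$. Since $\Lambda\le20/n$, a large constant $n$ ensures (5).

Consider one rod, with segment increments $d_1,\dots,d_n$. The form $\sum_i d_i^2$ on $L^2(\pi^0)$ has the usual cosine eigenvectors. Its first nonzero eigenvalue is $\Lambda_0$, which is simple with eigenvector $\theta$. By symmetry of $\chi$ and the definition of $\Lambda$, we have $\mathbb E_\pi\bar g=\varphi$ and

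$$
\Theta:=\frac{\sum_id_i^2}{\Lambda_0}-\operatorname{Var}_{\pi^0}g=\frac{\sum_id_i^2}{\Lambda}-\operatorname{Var}_\pi\bar g\ \ge0. \tag{7}
$$

As a form in the knot values, $\Theta$ has kernel $\operatorname{span}(1,\theta)$. No increment of $\theta$ vanishes, so each form $d_i^2+\Theta$ is positive definite modulo constants. Hence $\max|\bar g-\varphi|\le C_n(d_i+\sqrt\Theta)$ for every $i$. Expanding $g=\bar g+e$ gives

$$
\mathbb E_\pi(g-b)^2=\frac{\sum_id_i^2}\Lambda-\Theta+(\varphi-b)^2+\vartheta\,\mathbb E_{\pi^1}\big[2(\bar g-b)e+e^2\big].
$$

On segment $i$, the last bracket is at most $\Theta+(\varphi-b)^2+C_n(d_i|e|+e^2)$. Average over rods and apply Lemma C.2(a). A sufficiently small $\vartheta$, depending only on $n$, gives (6). ∎

For $g$ on one class, define $b,A,\rho,\zeta$ by $g(o_0^\pm)=b\pm A$ and $g(o_J^\pm)=b+\rho\pm\zeta$. Put $w_r^\pm=2^{-r}(g(o_r^\pm)-b)$ and

$$
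W=\sum_\pm\sum_{r=1}^J2^r\Phi_r(w_r^\pm-w_{r-1}^\pm)^2,\qquad
R=\mathbb E_{j\in I,\,i\sim\pi^0}\big(g(j,i)-b-\rho-\theta_i\zeta\big)^2 .
$$

**Lemma C.4.** *Every real $g$ on one class satisfies*

$$
(1+N^{-2})\,\mathcal C(g)\ge\Lambda\int(g-b)^2d\nu+\frac W2+\Lambda m(R+\Psi)+\frac{mX}3. \tag{8}
$$

*Proof.* Use $(2w-w')^2=2(w-w')^2+2w^2-w'^2$ and $2^r(\Phi_r-\Phi_{r+1})=\Lambda$, with $\Phi_{J+1}=0$. Summing along the backbone, and completing the square in $\mathcal A$, gives

$$
\mathcal B(g)=\Lambda\sum_{\pm}\sum_{r=0}^J(w_r^\pm)^2+W,\qquad\mathcal A(g)=12\Lambda mR+6\Lambda m\zeta^2. \tag{9}
$$

The additional tip masses contribute $6m(\zeta^2+\rho^2)$ to the integral. By (5), (6) and (9),

$$
(1+N^{-2})\mathcal C(g)-\Lambda\int(g-b)^2d\nu\ \ge\ W+\Lambda m\big(12R-6\rho^2-2\Psi+39\operatorname{Var}\varphi\big)+\frac{mX}3 .
$$

We have $(\mathbb E\varphi-\mathbb E_I\varphi)^2\le4\operatorname{Var}\varphi$ and $(\mathbb E_I\varphi-b-\rho)^2\le R$. Thus $\Psi\le13\operatorname{Var}\varphi+3R+3\rho^2$, and the bracket is at least $R+\Psi-15\rho^2$.

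Finally, $2^{1-J}\rho=w_J^++w_J^-$ is the sum of the $2J$ increments appearing in $W$, and $2^r\Phi_r\ge\Lambda$. Cauchy–Schwarz gives $W\ge2\Lambda4^{-J}\rho^2/J=30\Lambda m\rho^2$. ∎

In particular, every $g$ with mean zero on both classes satisfies

$$
\overline{\mathcal C}(g)\ge\frac{\Lambda}{1+N^{-2}}\,\mathbb E_\mu g^2. \tag{10}
$$

### C.2 Verification of the assumptions

The terms of $\mathcal T$ involving a point $u$ have total weight at most $C\mu(u)$. For marks, this follows from $\chi_0\le3\chi$ and $T_*\chi\le\frac32\chi$. For backbone points, use $2^{1-r}\Phi_r\le4\Lambda4^{-r}$ and the additional tip masses. For knots, use $1/N\le m$.

Choose the absolute constant $\omega$ so that $\omega$ times this total weight is at most $\mu(u)/2$. Then the instance is well defined, and

$$
\Pr(x=x'=u)\ge\mu(u)/2,\qquad\Pr(x'=u)\le2\mu(u).
$$

Only the last two terms of (1) connect the classes. Assumption 3.1 therefore holds with $f=y$ and error at most $2\omega/N$. We take $M$ to be the least power of $4$ with $2\omega/N\le\alpha$, so $M\asymp\log(1/\alpha)$.

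Let $g$ be a unit function with mean zero on both classes. By (10), $\mathcal L_{\rm avg}(g)\ge\omega\Lambda_0/4$. Put $\tilde g(x')=\mathbb E[g(x)\mid x']$ and $V=\mathbb E(g(x)-\tilde g(x'))^2$. The two probability bounds give $\mathbb E_\mu(g-\tilde g)^2\le2V$, and then

$$
\mathcal L_{\rm avg}(g)\le2V+2\,\mathbb E(\tilde g(x')-g(x'))^2\le10V .
$$

Every two-dimensional space of centered functions contains such a $g$. Hence $1-\lambda_2\ge\gamma_0:=\omega\Lambda_0/80$.

### C.3 A comparison encoder

Let $g^\circ$ equal $\pm2^r$ at $o_r^\pm$, and $2^J$ times the piecewise affine interpolation of $\theta$ on every rod. It has mean zero on each rod and each backbone, and $\|g^\circ\|_2^2\le CJ$. For $g^\circ$, the quantities $b,\rho,W,R,X,\Theta$ all vanish. Equations (7) and (9) give $\overline{\mathcal C}(g^\circ)=\Lambda\|g^\circ\|_2^2$.

Let $H_j$ equal $1$ on $I$ and $-1$ on $I+N/2$, with linear interpolation between these arcs. Then $H_{j+N/2}=-H_j$ and $|H_{j+1}-H_j|\le8/N$. For $0<s\le1$, let $h^\circ$ equal $y/Z$ on the backbone of class $y$ and $y(1-s+sH_j)/Z$ on its rod $j$. Here $Z$ normalizes the variance. Since $\mathbb E[yh^\circ]\le1$, we have $Z\ge1-s/2$. The encoder $\psi^\circ=(g^\circ/\|g^\circ\|_2,\,h^\circ)$ is whitened.

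Within $\overline{\mathcal C}$, the coordinate $h^\circ$ affects only the second entry of the maximum in $U$. Let $d\ge c2^J/\sqrt J$ be the increment of the first coordinate on the segment concerned. The first entry equals $d^2/9$. The second is at most

$$
(\tfrac13-\eta_l)^2d^2+(16s2^{-l})^2\le\frac{d^2}9-4^{-l}\Big(\frac{d^2}{9M}-256s^2\Big).
$$

So there is an absolute constant $c_1>0$ such that

$$
s^2\le\frac{c_14^J}{JM}\quad\Longrightarrow\quad\overline{\mathcal C}(\psi^\circ)=\Lambda. \tag{11}
$$

Moreover, $\mathcal P(\psi^\circ)=(2(1-s)/Z)^2\le(2-s)^2$, and $\mathcal P(\psi^\circ)=0$ when $s=1$.

### C.4 All minimizers of width two

Assume the condition in (11). Let $\psi$ be any whitened encoder of width two with $\mathcal T(\psi)\le\min\mathcal T+N^{-2}$. Rotate it into the form $(g,h)$ with $g\perp y$, so that $g$ has mean zero on each class. Comparison with $\psi^\circ$ gives

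$$
\overline{\mathcal C}(\psi)+\mathcal P(\psi)/N\le\Lambda+\mathcal P(\psi^\circ)/N+N^{-2}. \tag{12}
$$

By (10), $\mathcal P(\psi)\le\mathcal P(\psi^\circ)+C/N$.

**Squared error** Take $J=1$ and $s^2=c_1/M$. Let $v$ be the projection of $y$ onto $\operatorname{span}(g,h)$. Its coefficient vector has norm at most one, so $\mathcal P(v)\le\mathcal P(\psi)$. As $m$ is constant, $\mathcal P(y-v)\le C\,\mathrm{Res}(\psi)$. The triangle inequality gives

$$
2=\sqrt{\mathcal P(y)}\le2-s+C/N+C\sqrt{\mathrm{Res}(\psi)} .
$$

Hence $\mathrm{Res}(\psi)\ge c/M$, which is (i).

**Classification error** Take $s=1$ and the least $J\ge1$ with $c_14^J\ge JM$. Then $J\asymp\log M$, $4^J\asymp JM$ and $m\asymp1/(M\log^2M)$. Write $o(1)$ for quantities bounded in absolute value by $M^CN^{-1/2}$.

Now $\mathcal P(\psi)=o(1)$. By (8) and (12), the quantities $b,W,R,\Psi,X$ for $g$ are $o(1)$ in both classes. The costs $\mathcal B$ and $\mathcal A$ are additive over coordinates, so (10) and (12) show that both are $o(1)$ for $h$. Thus $R$ is also $o(1)$ for $h$, and on the backbone of class $y$,

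$$
g(o_r^\pm)=\pm2^rA_y+o(1),\qquad h(o_r^\pm)=h_y+o(1) \tag{13}
$$

for some numbers $A_y,h_y$.

We next show that no line passes close to the images of all four tips. By (13) and the smallness of $R$, each column of class $y$ has $\mathbb E_{j\in I}d_j^2\le C4^JA_y^2+o(1)$. Lemma C.2(b) and (6) give the same bound for the mean of $g^2$ on the rods. Since $m4^J\le1$,

$$
1=\mathbb Eg^2\le CJ\max_yA_y^2+o(1),\qquad\text{so}\qquad2^J\max_y|A_y|\ge c .
$$

Theorem 3.4, whose proof is independent of this appendix, gives $\mathrm{Res}(\psi)\le C/M$. Write the projection of $y$ as $a_1g+a_2h$, where $a_1^2+a_2^2\le1$. Each point $o_0^\pm$ has $\mu$-mass at least $\frac16$. Averaging over these two points in class $y$ gives $a_2h_y=y+O(M^{-1/2})$. Hence $|h_+-h_-|\ge1$.

Constant probes have error $\frac12$. Any other probe can be scaled to $v=a_0+a_1g+a_2h$ with $a_1^2+a_2^2=1$. Its tip values are $a_0+a_2h_y\pm a_12^JA_y+o(1)$. By the last two bounds, some tip has a value $v_*$ with $|v_*|\ge c$.

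Let $y$ be the class of that tip. Take $i=0$ if the tip is $o_J^+$, and $i=n$ otherwise. Both $\mathcal P(\psi)$ and the quantities $R$ for $g$ and $h$ are $o(1)$. By Markov's inequality, for at least half of the $j\in I$, the probe is within $|v_*|/2$ of $v_*$ at both of these points:

- knot $(j,i)$ of class $y$;
- knot $(j+N/2,i)$ of class $-y$.

One point of each such pair is misclassified. There are at least $N/8$ disjoint pairs, and each point has mass at least $cm/N$. Thus $\mathrm{Err}(\psi)\ge cm$, which is (ii).

### C.5 Larger widths

For $k>2$, give the instance total mass $\frac12$. Distribute the rest over $k-2$ new points that are never perturbed. Every $k$-dimensional space of centered functions contains a unit function that vanishes on the new points and has mean zero on both old classes. Hence $1-\lambda_{k+1}\ge1-\lambda_k\ge\gamma_0$.

Let $L_*$ be the old minimum at width two. Multiply an old minimizer by $\sqrt2$ and extend it by zero. Append $k-2$ orthonormal centered functions that are constant on the old instance. The resulting whitened encoder has loss $L_*$.

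Conversely, any whitened encoder can be rotated so that its first two coordinates vanish on the new points. These coordinates already cost at least $L_*$. By the last term of (1), any further coordinate adds positive loss unless it is constant on the old instance. On the old instance, every minimizer is therefore affinely equivalent to a minimizer of width two. Both lower bounds persist, with a factor $\frac12$. This proves Theorem 3.3. ∎

## D Proofs of the upper bounds

The following lemma says that a suitable projection of a weighted encoder always saves a quantifiable part of its loss.

**Lemma D.1.** *Let $(F,h)$ be whitened, with $F$ of width $k-1\ge1$ and $h$ scalar. Let $0<S\le1$ and $L=\mathcal L_{\rm adv}(F,Sh)<\infty$. Some whitened $F'$ of width $k-1$, with coordinates in $\operatorname{span}(F,h)$, satisfies*

$$
\mathcal L_{\rm adv}(F')\le\big(1-k^{-1}e^{-CD^3/S^2}\big)L .
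$$

*Proof.* For a unit vector $u$ and $0<\tau\le S/2$, form $F_{u,\tau}$ by replacing the coordinate $u^\top F$ with $\sqrt{1-\tau^2}\,u^\top F+\tau h$. This encoder is whitened.

Let $A_i,b_i$ be the increments of $F,h$ from $x$ to $x_i$. Put $a_i=u^\top A_i$, $\ell_i=|A_i|^2+S^2b_i^2$ and $\ell=\max_i\ell_i$. Let $w=\min_ia_i^2/|A_i|^2$, reading $0/0$ as $1$. The $i$-th squared increment of $F_{u,\tau}$ is at most

$$
\ell_i-\big(\tau^2a_i^2+\tfrac14S^2b_i^2\big)+\big(2\tau|a_ib_i|-\tfrac12S^2b_i^2\big).
$$

The first bracket is at least $\tau^2w\ell_i$. The largest squared increment is therefore at most

$$
(1-\tau^2w)\ell+\sum_i\big(2\tau|a_ib_i|-\tfrac12S^2b_i^2\big)_+ .
$$

Take $\tau_r=S2^{-r}$ for $1\le r\le R$. The $i$-th positive part vanishes unless $a_ib_i\neq0$ and $\tau_r>S^2|b_i|/(4|a_i|)$. Summing a geometric series gives

$$
\sum_r\tau_r^{-2}\big(2\tau_r|a_ib_i|-\tfrac12S^2b_i^2\big)_+\le16a_i^2/S^2 .
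$$

Now draw $u$ uniformly from the sphere. Then $\mathbb E_ua_i^2\le\ell/(k-1)$. For a unit vector $v$, the standard estimate $\Pr(|u^\top v|\le t/\sqrt{k-1})\le Ct$ holds. A union bound gives $\mathbb E_uw\ge c_0/((k-1)D^2)$ for an absolute $c_0>0$. Thus

$$
\sum_{r=1}^R\tau_r^{-2}\big(L-\mathbb E_u\mathcal L_{\rm adv}(F_{u,\tau_r})\big)\ge\frac L{k-1}\Big(\frac{c_0R}{D^2}-\frac{16D}{S^2}\Big).
$$

Choose $R=\lceil32D^3/(c_0S^2)\rceil$. Since $\sum_r\tau_r^{-2}\le2\cdot4^R/S^2$, some pair $(u,r)$ saves at least $4^{-R}L/k$. ∎

**A common decomposition** Let $s$ be the $L^2$ distance from $f$ to $\operatorname{span}(1,\psi)$. Then $\mathrm{Res}(\psi)\le8\alpha+2s^2$, and we may assume $s>0$. Put $\beta=\operatorname{Var}f$, $\bar f=(f-\mathbb Ef)/\sqrt\beta$ and $a=4\alpha/\beta$. We have $\mathcal L_{\rm adv}(\bar f)\le a$ and $\alpha\le a$. After an orthogonal change of coordinates,

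$$
\psi=(F,v),\qquad v=\sqrt{1-S^2}\,\bar f+Sh,
$$

where $(F,h,\bar f)$ is whitened of width $k+1$ and $s^2=\beta S^2$.

**Proof of Theorem 3.4** Put $\kappa=k^2\alpha/\gamma$. Since $\mathrm{Res}\le1$, we may assume that $\kappa$ is below a small absolute constant. The claim is immediate if $s^2\le\sqrt\kappa$, so suppose $s^2>\sqrt\kappa$. Then $a\le\gamma/2$.

Let $L=\mathcal L_{\rm adv}(F,Sh)$. The gap gives $\gamma\le\mathcal L_{\rm adv}(F,h,\bar f)\le L/S^2+a$. Hence $a/L\le8\sqrt\kappa/k^2\le1$. The triangle inequality and comparison with the encoder $(F',\bar f)$, where $F'$ comes from Lemma D.1, give

$$
L-2\sqrt{aL}\le\mathcal L_{\rm adv}(\psi)\le\big(1-k^{-1}e^{-CD^3/S^2}\big)L+2a .
$$

It follows that $e^{-CD^3/S^2}\le4k\sqrt{a/L}\le12\kappa^{1/4}$. Therefore $s^2\le S^2\le CD^3/\log(1/\kappa)$. ∎

**Proof of Proposition 3.5** Write $\mathcal E=\mathcal L_{\rm avg}$, and let $\mathcal L_\sigma$ be the mixed loss. Appending a coordinate $g$ increases $\mathcal L_\sigma$ by at least $\sigma\mathcal E(g)$ and by at most $\mathcal L_{\rm adv}(g)\le D\mathcal E(g)$.

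Comparison with $(F,\bar f)$ gives $\sigma\mathcal E(v)\le2a$. Hence $S^2\mathcal E(h)\le2\mathcal E(v)+2a\le6a/\sigma$.

For any unit $g\in\operatorname{span}F$, replace $g$ by $h$ and $v$ by $\bar f$. This comparison gives $\sigma\mathcal E(g)\le D\mathcal E(h)+2a$. Apply the gap to $\operatorname{span}(F,h,\bar f)$ and use Cauchy–Schwarz. For some such $g$,

$$
\gamma\le\mathcal E(g)+\mathcal E(h)+a\le\frac{15Da}{\sigma^2S^2}.
$$

Thus $s^2\le60D\alpha/(\sigma^2\gamma)$, which proves the claim. ∎

## E Proof of Corollary 3.6

Start from instance (ii) at width two, and call its points *original*. Index the terms of $\mathcal T$ by $e$, with weight $w_e$, base point $u_e$ and proposals $v_{e,1},v_{e,2}$. For a small $\omega'>0$, move mass $\omega'w_e$ from $u_e$ to a new point $x_e$ with the same label. An original point and its new points form a *cluster*.

**Geometry** Prescribe distance $\epsilon$ within each cluster. Prescribe distance $2\epsilon$ between $x_e$ and each of its proposals other than $u_e$. Let all remaining distances be $2\epsilon+\iota$.

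At $\iota=0$, these distances are realized in Euclidean space by giving each point a private coordinate $\epsilon/\sqrt2$ and a cluster coordinate $\sqrt{3/2}\,\epsilon$. These points are affinely independent. Positive definiteness of their Gram matrix persists, so the metric is Euclidean for small $\iota>0$.

Every finite Euclidean metric embeds isometrically in some $\ell_p^d$. For $p<\infty$, Gaussian variables embed it in $L_p$, and finite subsets of $L_p$ embed isometrically in finite-dimensional $\ell_p$ [15]. For $p=\infty$, use Fréchet's embedding. Closed $\epsilon$-balls from different clusters now meet exactly for the pairs $(x_e,v_{e,i})$.

**Minimizers** Extend a function $F$ on the original points by making it constant on each of their balls. On the remainder of the ball around $x_e$, use the value $F(u_e)$. This preserves the law of $F(x)$, and the extension has loss $\omega'\mathcal T(F)$. Taking $F=y$ gives a classifier with robust error at most $\alpha:=2\omega'/N$.

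Minimizers exist because the balls form finitely many cells, which reduces the problem to finite dimension. A minimizer $\psi$ has loss at most $\omega'\min\mathcal T$. For fixed $M$, it therefore varies by $O(\sqrt{\omega'})$ on each original ball.

The point $x_e$ lies in the ball of $u_e$, and its own ball meets those of its proposals. Hence the restriction $F$ of $\psi$ to the original points satisfies $\mathcal T(F)\le\min\mathcal T+O(\sqrt{\omega'})$. Its mean and covariance under $\mu$ tend to $0$ and $I_2$ as $\omega'\to0$. For small $\omega'$, whitening $F$ gives an encoder covered by Appendix C.4. Probe error is invariant under invertible affine maps, and each original point retains at least half its mass. Thus $\mathrm{Err}(\psi)\ge c/(M\log^2M)$.

**Spectral gap** Move $x_e$, with probability $\frac13$ each, to $u_e$ or to the midpoint of $x_e$ and $v_{e,i}$ for $i=1,2$. Also move mass $\omega'w_e/3$ from $v_{e,i}$ to that midpoint, and leave all other mass in place. Every move has norm at most $\epsilon$. Pairing equal masses with the same destination gives

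$$
\mathbb E\operatorname{Var}(g(x)\mid x')\ge c\,\omega'\Big(\mathcal T(g)+\sum_ew_e\big(g(x_e)-g(u_e)\big)^2\Big).
$$

By (10), the right side is at least $c\,\omega'\operatorname{Var}g$ whenever the two class means of $g$ under $\mu$ agree. This is one linear condition, so $1-\lambda_2\ge\gamma:=c\,\omega'$. Hence $\alpha/\gamma\le C/N$, and choosing $M\asymp\log(1/\kappa)$ completes the proof. ∎
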